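\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fn}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}

\title{A Short Proof that FuDGE Recovers\\ the Functional Differential Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zhao, Wang, and Kolar that their estimator, FuDGE, recovers the difference between two functional graphical models. We prove it, with its original hypotheses and constants, from the triangle and Cauchy--Schwarz inequalities and one matrix inverse. The main step is a lower bound on the Hessian of the loss whose remainder is linear in the block size. The penalty absorbs this remainder, so the argument needs no restricted set of directions, no tolerance parameter, and no general theory of $M$-estimators. The resulting blockwise error bound is slightly smaller than the original one. We also shorten the proof of the accompanying covariance bound for discretely observed curves, replacing an expansion into sixteen terms by one into three.
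\end{abstract}

\section{Introduction}

Suppose that each subject in two groups contributes $p$ random curves, and that we wish to learn where the conditional dependence among the curves differs between the groups. In an EEG study, for instance, the curves are the signals at $p$ electrodes, and the groups are patients and controls. \citet{ZWK22} encode the differences in a \emph{functional differential graph}. Their estimator, FuDGE, reduces every curve to $M$ scores, minimizes a quadratic loss with a group lasso penalty, and thresholds the $M\times M$ blocks of the minimizer.

Their main result is deterministic (Theorem~10, in their Section~4.1). It says that FuDGE returns the true graph whenever the two covariance matrices of the scores are estimated well enough entrywise. A second result (Theorem~13, in their Section~4.2.2) supplies this accuracy when the curves are observed with noise at discrete times. This paper contains the following.
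\begin{itemize}
\item We prove the main theorem without quoting any other result (Theorem~\ref{thm:main}). The published proof uses four auxiliary lemmas to verify the hypotheses of two general results of \citet{NRWY12}. Ours compares two values of the objective and applies one matrix inequality, Lemma~\ref{lem:key}. The whole argument is in Appendices~\ref{app:main} and~\ref{app:key}. It also avoids three steps at which the published proof does not yield the stated constants (Remark~\ref{rem:constants}).
\item We prove the covariance bound by estimating cross-covariance kernels first and passing to scores afterwards (Theorems~\ref{thm:cov} and~\ref{thm:discrete}). Only the mean squared error of the fitted curves is then needed.
\end{itemize}

\subsection{Related Work}

Two lines of work are relevant: direct estimation of differential graphs, and error bounds for the lasso and for functional principal component analysis (FPCA).

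\citet{ZCL14} estimated a difference of precision matrices directly, and \citet{YXCD17} did so with a penalized quadratic loss. \citet{ZWK19,ZWK22} extended the approach to the functional graphical models of \citet{QGJ19}. The closest later analysis is that of \citet{Tug24}, who studies the same objective for multi-attribute data; see \citet{Tug25} for non-convex penalties. His Frobenius bound again relies on \citet{NRWY12}, and his recovery theorem assumes irrepresentability. We know of no other proof of the theorem considered here.

Several of our ingredients are standard. The comparison of objective values is the basic inequality for the lasso \citep{BRT09}. Entrywise perturbation of a quadratic form appears in \citet{GB09}. Absorbing a squared $\ell_1$ remainder into the penalty, through a prior bound on the $\ell_1$ norm, is a device of \citet{LW12}. Bounding a squared group norm by a weighted sum of squares is reviewed by \citet{BJMO12}. Approximate inverses of singular covariance matrices are familiar from high-dimensional inference \citep{Buh13,JM14}, and \citet{DB12} pass from two factors to their Kronecker product for restricted isometry constants. What we add is Lemma~\ref{lem:key}, which we have not seen elsewhere. For the covariance bound we use two results of \citet{Bosq00}, as \citet{ZWK22} do. Concentration of cross-covariance kernels as a first step towards FPCA bounds is used for fully observed curves by \citet{GQ20}.

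\subsection{Notation}

For a vector or matrix, $|\cdot|_1$ and $|\cdot|_\infty$ are the sum and the maximum of the absolute entries. We write $|\cdot|_2$ for the Euclidean norm, $\fn{\cdot}$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for inner products. Let $V=\{1,\dots,p\}$. A matrix $H\in\mathbb R^{pM\times pM}$ has $M\times M$ blocks $H_{jl}$ and block rows $H_j$, and we set $\cR(H)=\sum_{j,l}\fn{H_{jl}}$. For $\cI\subseteq V^2$, the matrix $H_\cI$ keeps the blocks indexed by $\cI$ and is zero elsewhere. For functions, $\|\cdot\|$ is the $L^2$ norm, $(f\otimes g)(t,u)=f(t)g(u)$, and $\hs{\cdot}$ is the $L^2$ norm of a kernel.

\section{Functional Differential Graphical Models}

Let $X_i=(X_{ij})_{j\in V}$, $i\le n_X$, be independent copies of a centered multivariate Gaussian process on a compact interval $\cT$, with coordinates in a Hilbert space $\mathbb H\subseteq L^2(\cT)$. Let $Y_i$, $i\le n_Y$, be a second such sample, and put $n=\min\{n_X,n_Y\}$. Every definition given for $X$ applies to $Y$ as well.

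For each $j$, fix orthonormal functions $\phi_{j1},\dots,\phi_{jM}$, common to both groups. The default choice is the leading eigenfunctions of $K_{jj}=K^X_{jj}+K^Y_{jj}$, where $K^X_{jl}=\E[X_{ij}\otimes X_{il}]$. Let $\Sigma^X$ be the covariance matrix of the $pM$ scores $\langle X_{ij},\phi_{jk}\rangle$, and let
\[
\Delta=\Delta^M=(\Sigma^X)^{-1}-(\Sigma^Y)^{-1}.
\]
The edge set $E_\Delta$ of the differential graph consists of the pairs $\{j,l\}$, $j\ne l$, for which $\fn{\Delta^M_{jl}}$ has a positive lower limit as $M$ increases to the dimension of the curves. \citet[Section~2.4]{ZWK22} discuss when this definition is meaningful. In our proofs $M$ is fixed, and $E_\Delta$ may be any nonempty set of pairs.

\section{Functional Differential Graph Estimation: FuDGE}

\subsection{Estimating the Covariance of the Scores}\label{sec:scores}

Write $g_{ij}$ for $X_{ij}$ or $Y_{ij}$. In the discrete observation model, the data are
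\[
h_{ijk}=g_{ij}(t_{ijk})+\epsilon_{ijk},\qquad k=1,\dots,T,
\]
at fixed times $t_{ij1}<\dots<t_{ijT}$. The errors are i.i.d.\ $N(0,\sigma_0^2)$ with $\sigma_0>0$, independent of the curves. Given basis functions $b=(b_1,\dots,b_L)^\top$ and the design matrix $B_{ij}=(b_m(t_{ijk}))_{k\le T,\,m\le L}$, the fitted curve is $\hat g_{ij}=b^\top(B_{ij}^\top B_{ij})^{-1}B_{ij}^\top h_{ij}$. For fully observed curves, $\hat g_{ij}=g_{ij}$.

Put $\hat K^X_{jl}=n_X^{-1}\sum_i\hat X_{ij}\otimes\hat X_{il}$, and let $\hat\phi_{jk}$ be the eigenfunctions of $\hat K_{jj}=\hat K^X_{jj}+\hat K^Y_{jj}$. Their signs do not affect the estimated graph, so we take $\langle\hat\phi_{jk},\phi_{jk}\rangle\ge0$. The sample covariance $S^X$ of the estimated scores has entries
\begin{equation}\label{eq:S}
S^X_{jl,km}=\frac1{n_X}\sum_i\langle\hat X_{ij},\hat\phi_{jk}\rangle\langle\hat X_{il},\hat\phi_{lm}\rangle
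=\langle\hat K^X_{jl},\hat\phi_{jk}\otimes\hat\phi_{lm}\rangle .
\end{equation}
In particular, $S^X$ and $S^Y$ are positive semidefinite. Section~\ref{sec:det} uses nothing else about their construction.

\subsection{The Estimator}

Let $Q(H)=\tr(S^YH^\top S^XH)\ge0$. FuDGE computes a minimizer $\hat\Delta$ of
\begin{equation}\label{eq:obj}
D\longmapsto \tfrac12Q(D)-\langle D,S^Y-S^X\rangle+\lambda_n\cR(D),\qquad D\in\mathbb R^{pM\times pM},
\end{equation}
and returns
\[
\hat E_\Delta=\bigl\{\{j,l\}:\ \fn{\hat\Delta_{jl}}>\epsilon_n\ \text{ or }\ \fn{\hat\Delta_{lj}}>\epsilon_n\bigr\}.
\]

\section{Theoretical Properties}

We begin with recovery of the graph, given a bound on the errors of $S^X$ and $S^Y$. We then bound these errors with high probability.

\subsection{Deterministic Guarantees for $\hat E_\Delta$}\label{sec:det}

\begin{assump}\label{as:delta}
$\max\{|S^X-\Sigma^X|_\infty,\ |S^Y-\Sigma^Y|_\infty\}\le\delta_n$.
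\end{assump}

\begin{assump}\label{as:sparse}
The set $E_\Delta$ has $s\ge1$ elements.
\end{assump}

The edges index $2s$ blocks of $\Delta$. Let $\nu_1$ be the smallest Frobenius norm among these blocks, let $\nu_2$ be the largest among all the others, and let $\tau=\nu_1-\nu_2$. As in the proof of \citet{ZWK22}, the other blocks include the diagonal ones. Put
\begin{gather*}
\mu_X=\lambda_{\min}(\Sigma^X),\qquad \mu_Y=\lambda_{\min}(\Sigma^Y),\qquad \mu=\mu_X\mu_Y,\\
\sigma_{\max}=\max\{|\Sigma^X|_\infty,|\Sigma^Y|_\infty\},\qquad \eta=\delta_n^2+2\delta_n\sigma_{\max}.
\end{gather*}
The remaining quantities are those of \citet{ZWK22}, who write $\lambda^*_{\min}$, $\kappa_{\mathcal L}$, $\omega_{\mathcal L}$ for $\mu$, $\kappa$, $\omega$:
\begin{gather*}
\lambda_n=2M(\eta|\Delta|_1+2\delta_n),\qquad \kappa=\frac\mu2-8M^2s\eta,\qquad \omega=4Mp^2\nu_2\sqrt\eta,\\
\Gamma_n^2=\frac{9\lambda_n^2s}{\kappa^2}+\frac{2\lambda_n}{\kappa}\bigl(\omega^2+2p^2\nu_2\bigr).
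\end{gather*}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:delta} and~\ref{as:sparse} hold and that
\begin{equation}\label{eq:cond}
0<\delta_n<\frac14\sqrt{\frac{\mu+16M^2s\sigma_{\max}^2}{M^2s}}-\sigma_{\max}.
\end{equation}
Then \eqref{eq:obj} has a minimizer, and every minimizer satisfies
\begin{equation}\label{eq:err}
\max_{j,l}\fn{\hat\Delta_{jl}-\Delta_{jl}}^2\le\frac{9\lambda_n^2s}{\kappa^2}+\frac{4\lambda_np^2\nu_2}{\kappa}\le\Gamma_n^2 .
\end{equation}
If moreover $\Gamma_n<\tau/2$, then $\hat E_\Delta=E_\Delta$ for every $\epsilon_n\in[\nu_2+\Gamma_n,\ \nu_1-\Gamma_n)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The last assertion is Theorem~10 of \citet{ZWK22}, whose condition $\Gamma_n>0$ amounts to $\delta_n>0$. The upper bound in \eqref{eq:cond} is equivalent to $16M^2s\eta<\mu$, that is, to $\kappa>0$. The proof rests on the following inequality, which holds for all matrices.

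\begin{lemma}\label{lem:key}
Suppose that Assumption~\ref{as:delta} and \eqref{eq:cond} hold. For every $H\in\mathbb R^{pM\times pM}$ and every $\cI\subseteq V^2$ with $1\le|\cI|\le2s$,
\[
\frac{3\kappa}2\,\fn{H_\cI}^2\le Q(H)+\frac{M\eta}2\,\cR(H_{\cI^c})^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

The error $H=\hat\Delta-\Delta$ always satisfies $\cR(H)\le4|\Delta|_1$. The last term in the lemma is therefore at most $\lambda_n\cR(H_{\cI^c})$, an amount that the penalty supplies. An entrywise comparison of $S^Y\otimes S^X$ with $\Sigma^Y\otimes\Sigma^X$ leaves the remainder $M^2\eta\,\cR(H)^2$, which is too large for this by a factor $2M$. We gain that factor by treating $S^X$ and $S^Y$ one at a time.

\begin{remark}\label{rem:constants}
The published proof does not reach the stated $\Gamma_n$, for three reasons. It counts $s$ blocks for $s$ edges. In its curvature bound, the coefficient $16M^2s$ becomes $8M^2s$ from one line to the next. Finally, it quotes a general bound in which the tolerance $\omega^2$ is multiplied by $\lambda_n$, and restricted strong convexity alone does not imply such a bound. To see this, take the zero loss on $\mathbb R$, the penalty $|\cdot|$, the true parameter $1$, and the model subspace $\{0\}$. Restricted strong convexity holds on the relevant set $[-4,4]$ with $\kappa=1$ and $\omega^2=16$. The estimate is $0$, so the quoted bound would give $1\le36\lambda_n$ for all $\lambda_n>0$. Theorem~\ref{thm:main} shows that the statement of \citet{ZWK22} is nevertheless correct, and that $\omega$ can be deleted from it.
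\end{remark}

\subsection{Theoretical Guarantees for $S^X$ and $S^Y$}

From now on, $(\lambda_{jk},\phi_{jk})_{k\ge1}$ are the eigenpairs of $K_{jj}$ in decreasing order. Let $d_{jk}$ be $2\sqrt2$ divided by the distance from $\lambda_{jk}$ to its nearest neighbor in that sequence. The assumptions below are taken from \citet{ZWK22}. The letter $C$ denotes constants that depend only on $|\cT|$, $\sigma_0$, and the constants named in this subsection. They do not depend on $n$, $p$, $M$, $T$, $L$, or $\iota$.

\begin{assump}\label{as:eigen}
Uniformly in $j$, we have $\sum_k\lambda_{jk}\le\Lambda$, $\lambda_{jk}\asymp k^{-\beta}$ for some $\beta>1$, and $d_{jk}\lambda_{jk}=O(k)$.
\end{assump}

\begin{theorem}\label{thm:cov}
Suppose that Assumption~\ref{as:eigen} holds, and let $\psi^2$ be the largest value of $\E\|\hat g_{ij}-g_{ij}\|^2$ in the two samples. Let $\iota\in(0,1]$ and $\ell=\log(4p^2/\iota)$. If $\psi\le1$ and $\ell\le n$, then with probability at least $1-\iota$ Assumption~\ref{as:delta} holds with
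\[
\delta_n=CM^{1+\beta}\bigl(\psi+\sqrt{\ell/n}\bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cov}.
\end{proof}

Fully observed curves are the case $\psi=0$. For discretely observed curves, two more assumptions control $\psi$.

\begin{assump}\label{as:basis}
The functions $b_1,b_2,\dots$ form an orthonormal basis of $\mathbb H$, with $|b_m|\le D_0$ and $D(m):=\sup_t|b_m'(t)|<\infty$. The curves $g_{ij}(t)=\sum_m\langle g_{ij},b_m\rangle b_m(t)$ satisfy $\max_j\sum_m\E[\langle g_{ij},b_m\rangle^2]D(m)^2\le\Lambda_1$.
\end{assump}

\begin{assump}\label{as:grid}
With $t_{ij0}$ and $t_{ij(T+1)}$ the endpoints of $\cT$, every ratio $(t_{ijk}-t_{ij(k-1)})/|\cT|$ lies within $\zeta_0/T^2$ of $1/T$.
\end{assump}

Let $g_{ij}^\perp$ be the part of $g_{ij}$ orthogonal to $b_1,\dots,b_L$. Put $D_L=\max_{m\le L}D(m)$ and $\lambda_B=\min_{i,j}\lambda_{\min}(B_{ij}^\top B_{ij})>0$. \citet{ZWK22} express their bound through
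\begin{align*}
\psi_1&=\frac{\sigma_0L}{\sqrt{\lambda_B}},&
\psi_2&=\frac{L^2}{\lambda_B^2}\bigl\{\lambda_0(\tilde c_1D_L^2+\tilde c_2)\psi_3+\tilde c_1\psi_4\bigr\},\\
\psi_3&=\max_j\frac{\E\|g_{ij}^\perp\|^2}{\E\|g_{ij}\|^2},&
\psi_4&=\max_j\sum_{m>L}\E[\langle g_{ij},b_m\rangle^2]D(m)^2,
\end{align*}
where $\lambda_0,\tilde c_1,\tilde c_2$ are positive constants whose values do not matter here. The two samples may use different $T$ and $L$. In the next theorem, each $\psi_k$ is the larger of its two values, $L$ is the smaller of its two values, and $\Phi=\min\{1/\psi_1,1/\sqrt{\psi_3}\}$.

\begin{theorem}\label{thm:discrete}
Suppose that Assumptions~\ref{as:eigen}--\ref{as:grid} hold for both samples. There are positive constants $C_1,\dots,C_6$ such that, for every $\iota\in(0,1]$ with
\[
\delta_n:=M^{1+\beta}\max\left\{\frac{\log(4C_1np/\iota)}{C_2\Phi},\ \sqrt{\frac{\psi_2\log(C_5npL/\iota)}{C_6}},\ \sqrt{\frac{\log(4C_3p^2M^2/\iota)}{C_4n}}\right\}\le1,
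\]
Assumption~\ref{as:delta} holds with probability at least $1-\iota$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:discrete}.
\end{proof}

This is Theorem~13 of \citet{ZWK22} without its side conditions on $\psi_1$ and $\psi_3$. We have made explicit the restriction $\delta_n\le1$, which they impose in their proof. If this $\delta_n$ meets the conditions of Theorem~\ref{thm:main}, then FuDGE recovers $E_\Delta$ with probability at least $1-\iota$.

\section{Discussion}

The recovery theorem for FuDGE follows from the basic inequality once the remainder in the curvature bound is small enough for the penalty to absorb. Such a remainder is available because the Hessian is a Kronecker product of two positive semidefinite matrices.

Our argument controls the $2s$ largest blocks of the error, which suffices for thresholding. It does not give the bound $\fn{\hat\Delta-\Delta}\le\Gamma_n$ on the whole matrix, which is an intermediate claim of the published proof and not part of the theorem. As in the original, $\lambda_n$ and $\epsilon_n$ depend on unknown quantities, and we have not considered how to choose them from data.

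\appendix
\numberwithin{equation}{section}

\section{Main Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The gradient of the smooth part of \eqref{eq:obj} at $\Delta$ is $G=S^X\Delta S^Y-(S^Y-S^X)$. This expression vanishes when $S^X,S^Y$ are replaced by $\Sigma^X,\Sigma^Y$. The replacement changes each product of an entry of $S^X$ and an entry of $S^Y$ by at most $\eta$. Hence $|G|_\infty\le\eta|\Delta|_1+2\delta_n$, and every block of $G$ has Frobenius norm at most $\lambda_n/2$.

Let $\hat\Delta=\Delta+H$ be any matrix at which the objective is no larger than at $\Delta$. This means that $\frac12Q(H)+\langle G,H\rangle\le\lambda_n\{\cR(\Delta)-\cR(\Delta+H)\}$. Since $|\langle G,H\rangle|\le\lambda_n\cR(H)/2$, the triangle inequality in each block gives
\begin{equation}\label{eq:basic}
\begin{aligned}
Q(H)+\lambda_n\cR(H)&\le2\lambda_n\{\cR(H)+\cR(\Delta)-\cR(\Delta+H)\}\\
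&\le4\lambda_n\sum_{j,l}\min\{\fn{H_{jl}},\fn{\Delta_{jl}}\}.
\end{aligned}
\end{equation}
We bound the last sum in two ways. First, it is at most $|\Delta|_1$, so $\cR(H)\le4|\Delta|_1$. Thus the matrices under consideration form a compact set, a minimizer exists, and $\frac12M\eta\,\cR(H)\le\lambda_n$. Second, let $\cI$ index the $2s$ blocks of $H$ with the largest norms. Using $H_{jl}$ on the edges and $\Delta_{jl}$ elsewhere, we see that the sum is at most $\cR(H_\cI)+p^2\nu_2$.

Put $x=\fn{H_\cI}$, so that $\cR(H_\cI)\le\sqrt{2s}\,x$. Lemma~\ref{lem:key} and these two bounds give
\[
\frac{3\kappa}2x^2\le Q(H)+\lambda_n\cR(H_{\cI^c})
\le3\lambda_n\sqrt{2s}\,x+4\lambda_np^2\nu_2
\le\frac\kappa2x^2+\frac{9\lambda_n^2s}\kappa+4\lambda_np^2\nu_2 .
\]
No block of $H$ has norm above $x$, so \eqref{eq:err} follows. Consequently $\fn{\hat\Delta_{jl}}\ge\nu_1-\Gamma_n>\epsilon_n$ on the edges, and $\fn{\hat\Delta_{jl}}\le\nu_2+\Gamma_n\le\epsilon_n$ elsewhere. \qed

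\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Let $\theta=M\sqrt{s\eta/\mu}$. Then $0<\theta<1/4$ and $\kappa=\mu(1-16\theta^2)/2$. Define
\[
\gamma=\frac1{1-\theta}\sqrt{\frac{M\eta}{2\mu}}=\frac{\theta}{(1-\theta)\sqrt{2sM}},\qquad
A_X=\Bigl(\frac{S^X}{(1-\theta)\mu_X}\Bigr)^{1/2},\qquad
A_Y=\Bigl(\frac{S^Y}{(1-\theta)\mu_Y}\Bigr)^{1/2}.
\]

\noindent\textbf{Claim.} \emph{Let $J\subseteq V$ with $|J|\le2s$, and let $c_j$, $j\notin J$, be positive numbers with sum $c$. Let $N$ be the diagonal matrix that multiplies block $j$ by $0$ if $j\in J$ and by $\gamma\sqrt{c/c_j}$ otherwise. For $A=A_X$ or $A=A_Y$, there are matrices $U,Z$ with}
\[
I=AU+NZ\qquad\text{and}\qquad U^\top U+Z^\top Z\preceq I .
\]

By symmetry, take $A=A_X$. Since $\mu_Y\le\sigma_{\max}$, we have $\delta_n/\mu_X\le\eta/(2\mu)$. Put $w_j=\theta/(2s)$ for $j\in J$ and $w_j=(1-\theta)c_j/c$ otherwise, so that $\sum_jw_j\le1$. For any vector $v$ with blocks $v_j\in\mathbb R^M$, Assumption~\ref{as:delta} and the Cauchy--Schwarz inequality give
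\[
|v|_2^2-(1-\theta)|Av|_2^2\le\frac{\delta_n}{\mu_X}|v|_1^2\le\frac{M\eta}{2\mu}\sum_j\frac{|v_j|_2^2}{w_j}\le\theta|v|_2^2+(1-\theta)|Nv|_2^2 .
\]
Hence $A^2+N^2\succeq I$. The matrices $U=A(A^2+N^2)^{-1}$ and $Z=N(A^2+N^2)^{-1}$ prove the claim, because $U^\top U+Z^\top Z=(A^2+N^2)^{-1}$.

\medskip
We use the claim once on each side of $H$. By continuity, we may assume that no block of $H$ is zero. Let $J$ and $J'$ be the sets of block rows and block columns that meet $\cI$. Let $P$ be the coordinate projection onto the blocks in $J'$, and put $\rho=\cR(H_{\cI^c})$.

\medskip\noindent\textbf{Columns.} Apply the claim to $A_Y$ and $J'$ with $c_l=\sum_j\fn{H_{jl}}$, whose sum $c$ over $l\notin J'$ is at most $\rho$. Then $HP=W+F$, where $W=HA_YU_YP$ and $F=HN_YZ_YP$. The choice of weights gives $\fn{HN_Y}\le\gamma c$ and
\[
\sum_j\fn{F_j}\le\sum_{l\notin J'}\gamma\sqrt{c\,c_l}\,\fn{(Z_YP)_l}\le\gamma c\,\fn{Z_YP}\le\gamma c\sqrt{2sM}=\frac{\theta c}{1-\theta}.
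\]

\noindent\textbf{Rows.} Apply the claim to $A_X$ and $J$ with the weights $r_j=\fn{(HP)_j}+\fn{F_j}$, $j\notin J$, and let $r$ be their sum. Since $r_j\ge\fn{W_j}$, we have $\fn{N_XW}\le\gamma r$. The blocks with $j\notin J$ and $l\in J'$ lie outside $\cI$ and are not counted in $c$, so $r\le\rho-c+\theta c/(1-\theta)$. Therefore
\begin{equation}\label{eq:rem}
\fn{N_XW}+\fn{HN_Y}\le\gamma(r+c)\le\frac{\gamma\rho}{1-\theta}.
\end{equation}
Multiplying $W$ on the left by $I=U_X^\top A_X+Z_X^\top N_X$, we obtain
\begin{equation}\label{eq:split}
HP=U_X^\top(A_XHA_Y)U_YP+Z_X^\top(N_XW)+(HN_Y)Z_YP .
\end{equation}

\noindent\textbf{Conclusion.} Let $\bar H=HP/\fn{HP}$ and $\alpha=\max\{\fn{Z_X\bar H},\fn{\bar HZ_Y^\top}\}$. The inequality in the claim gives
\[
\fn{U_X\bar HU_Y^\top}\le\min\{\fn{U_X\bar H},\fn{\bar HU_Y^\top}\}\le\sqrt{1-\alpha^2}.
\]
Take the inner product of \eqref{eq:split} with $\bar H=\bar HP$. By \eqref{eq:rem} and the Cauchy--Schwarz inequality,
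\begin{align*}
\fn{HP}^2&\le\Bigl(\sqrt{1-\alpha^2}\,\fn{A_XHA_Y}+\alpha\,\frac{\gamma\rho}{1-\theta}\Bigr)^2\\
&\le\fn{A_XHA_Y}^2+\frac{\gamma^2\rho^2}{(1-\theta)^2}
\le\frac{Q(H)+M\eta\rho^2/2}{\mu(1-\theta)^4}.
\end{align*}
The lemma follows, because $\fn{H_\cI}\le\fn{HP}$ and
\[
(1-\theta)^4\ge(1-2\theta)^2=\tfrac34(1-16\theta^2)+\bigl(4\theta-\tfrac12\bigr)^2\ge\frac{3\kappa}{2\mu}. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:cov}}\label{app:cov}

Let $e$ be the largest of the $2p^2$ numbers $\hs{\hat K^X_{jl}-K^X_{jl}}$ and $\hs{\hat K^Y_{jl}-K^Y_{jl}}$. We have $\Sigma^X_{jl,km}=\langle K^X_{jl},\phi_{jk}\otimes\phi_{lm}\rangle$ and $\hs{K^X_{jl}}\le\Lambda$. Replacing the three estimated factors in \eqref{eq:S} one at a time gives
\[
|S^X_{jl,km}-\Sigma^X_{jl,km}|\le e+\Lambda\|\hat\phi_{jk}-\phi_{jk}\|+\Lambda\|\hat\phi_{lm}-\phi_{lm}\|\le CM^{1+\beta}e .
\]
The last step uses Lemma~\ref{lem:bosq}(a), with $\hs{\hat K_{jj}-K_{jj}}\le2e$ and $d_{jk}\le Ck^{1+\beta}$. The same bound holds for $Y$, so it remains to bound $e$.

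By the Cauchy--Schwarz inequality, $\hs{\E\hat K^X_{jl}-K^X_{jl}}\le2\sqrt\Lambda\,\psi+\psi^2\le C\psi$. Next, $\hat X_{ij}$ is a centered Gaussian function with $\E\|\hat X_{ij}\|^2\le v:=(\sqrt\Lambda+1)^2$. Its squared norm is a weighted sum of $\chi^2_1$ variables, so Minkowski's inequality gives $\E\|\hat X_{ij}\|^{2k}\le(2v)^kk!$. The kernels
\[
\xi_i=\hat X_{ij}\otimes\hat X_{il}-\E[\hat X_{ij}\otimes\hat X_{il}]
\]
are independent over $i$ and therefore satisfy the hypotheses of Lemma~\ref{lem:bosq}(b), with $\E\hs{\xi_i}^k\le(4v)^kk!$, $L_1=32v^2$, and $L_2=4v$. As $\ell\le n\le n_X$, we get
\[
\mathbb P\Bigl(\hs{\hat K^X_{jl}-\E\hat K^X_{jl}}\ge16v\sqrt{\ell/n}\Bigr)\le2\exp(-\ell)=\frac{\iota}{2p^2}.
\]
A union bound over $j$, $l$, and the two samples shows that $e\le C(\psi+\sqrt{\ell/n})$ with probability at least $1-\iota$. \qed

\subsection{Proof of Theorem~\ref{thm:discrete}}\label{app:discrete}

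In each sample, $\psi_4\le\Lambda_1$, $L/\lambda_B\le\psi_1^2/\sigma_0^2$, and $LD_L/\lambda_B\le1+(LD_L/\lambda_B)^2$. Lemma~\ref{lem:mse} thus gives $\psi^2\le C(\psi_1^2+\psi_2+\psi_3)$, and so $\psi\le C(1/\Phi+\sqrt{\psi_2})$. Take $C_1=C_3=1$ and $C_5=4$, so that all three logarithms in $\delta_n$ exceed $1$ and the third is at least $\ell$. For sufficiently small constants $C_2,C_4,C_6$, the quantity $\delta_n$ is at least the bound of Theorem~\ref{thm:cov}, and $\delta_n\le1$ implies $\psi\le1$ and $\ell\le n$. \qed

\section{Lemmas and Their Proofs}

The lemmas of this appendix are used only for Theorems~\ref{thm:cov} and~\ref{thm:discrete}. The first allows arbitrary correlation among the basis coefficients of a curve.

\begin{lemma}\label{lem:mse}
Under Assumptions~\ref{as:eigen}--\ref{as:grid},
\[
\E\|\hat g_{ij}-g_{ij}\|^2\le C\Bigl\{\frac{\sigma_0^2L+\psi_4}{\lambda_B}+\Bigl(1+\frac{LD_L}{\lambda_B}\Bigr)\psi_3\Bigr\}.
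\]
\end{lemma}
\begin{proof}
We drop the indices $i,j$. Least squares reproduces the span of $b_1,\dots,b_L$, so $\hat g-g=b^\top(B^\top B)^{-1}B^\top(y+\epsilon)-g^\perp$, where $y_k=g^\perp(t_k)$. Since $\E\|g^\perp\|^2\le\Lambda\psi_3$,
\[
\E\|\hat g-g\|^2\le\frac{\E|y|_2^2+\sigma_0^2L}{\lambda_B}+\Lambda\psi_3 .
\]
It suffices to show that $T\le C(\lambda_B+LD_L)$ and $\E|y|_2^2\le C(T\psi_3+\psi_4)$.

Divide $\cT$ into $T$ equal cells. By Assumption~\ref{as:grid}, every point of the $k$th cell is within $C/T$ of $t_k$. For $l,m\le L$, the function $b_lb_m$ is $2D_0D_L$-Lipschitz. Comparing its value at $t_k$ with its average over the $k$th cell gives $\bigl|B^\top B-(T/|\cT|)I\bigr|_\infty\le CD_L$ for each design matrix. This proves the first bound.

For the second, let $k(x)$ be the number of indices $m$ with $D(m)\le x$. Let $\Pi$ be the projection onto step functions on $q=\lceil\sqrt2\,|\cT|^{3/2}x\rceil$ equal intervals. If $D(m)\le x$, then $\|b_m-\Pi b_m\|^2\le1/2$, so $\|\Pi b_m\|^2\ge1/2$. Bessel's inequality gives $\sum_m\|\Pi b_m\|^2\le q$, and hence $k(x)\le2q\le C(1+x)$. For $t,u\in\cT$ at distance $h>0$, the Cauchy--Schwarz inequality now yields
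\[
\E\{g^\perp(t)-g^\perp(u)\}^2\le\psi_4\sum_m\min\Bigl\{h^2,\frac{4D_0^2}{D(m)^2}\Bigr\}
=\psi_4\int_{2D_0/h}^\infty\frac{8D_0^2\,k(x)}{x^3}\,dx\le C\psi_4h .
\]
Thus $\E[y_k^2]\le2\E[g^\perp(t)^2]+C\psi_4/T$ for all $t$ in the $k$th cell. Averaging over the cell and summing over $k$ proves the second bound.
\end{proof}

\begin{lemma}[{\citealp[Lemma~4.3 and Theorem~2.5]{Bosq00}}]\label{lem:bosq}
\leavevmode
\begin{enumerate}
\item[(a)] With signs chosen as in Section~\ref{sec:scores}, $\|\hat\phi_{jk}-\phi_{jk}\|\le d_{jk}\hs{\hat K_{jj}-K_{jj}}$.
\item[(b)] Let $\xi_1,\dots,\xi_m$ be independent centered elements of a separable Hilbert space with $\sum_i\E\|\xi_i\|^k\le\frac12k!\,mL_1L_2^{k-2}$ for all integers $k\ge2$. Then, for $x>0$,
\[
\mathbb P\Bigl(\Bigl\|\frac1m\sum_i\xi_i\Bigr\|\ge x\Bigr)\le2\exp\Bigl(-\frac{mx^2}{2L_1+2L_2x}\Bigr).
\]
\end{enumerate}
\end{lemma}

\end{document}
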